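\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On the Full Spectrum of Finite Population\\ Processor Shared Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the tridiagonal matrix that governs the sojourn time in a Markovian processor shared queue with $N$ potential users. Zhen and Knessl derived formal expansions of its first few eigenvalues as $N\to\infty$, in three ranges of the traffic intensity $\rho$. We prove a single quantization rule for all $N$ eigenvalues, which holds uniformly for $\rho$ bounded above. In units of the eigenvalue index its error is $O(N^{-1/4})$, which is sharp for this rule, and $O(N^{-1}\log N)$ away from two transition points. Near both ends of the spectrum we extend the rule to all orders. This proves the three formal eigenvalue expansions. It also confirms that for $\rho=1+\gamma N^{-1/3}$, with $\gamma$ and the index fixed, only powers of $N^{-1/3}$ occur.
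\\

\noindent\textbf{Keywords:} Finite population, processor sharing, eigenvalue, Bohr--Sommerfeld rule, confluent Heun equation.
\end{abstract}

\section{Introduction}

Under processor sharing (PS) a server divides its capacity equally among the customers present. The discipline goes back to Kleinrock's work on time-shared computers \cite{KLE}. A customer's sojourn time depends on later arrivals, so its distribution is hard to compute even when that of the queue length is elementary.

In the finite population model there are $N$ users. Each idle user submits a job at rate $\rho/N$, and job sizes are exponential with mean one. The sojourn time density is then a sum of $N$ exponentials \cite{MIT81}, with decay rates $\nu_0<\dots<\nu_{N-1}$. Mitra and Morrison expanded its moments and distribution for large $N$ (see \cite{MIT}, \cite{MOR}).

The rates themselves were studied by Zhen and Knessl \cite{ZK}. They expanded $\nu_j$ and the corresponding eigenvector for $j=O(1)$, separately for $\rho<1$, $\rho>1$ and $\rho-1=O(N^{-1/3})$. Their derivation is formal, since it assumes the form of the series and the matching between scales. Zhen, van Leeuwaarden and Knessl \cite{ZLK} applied these results to the sojourn time density. They remark that the expansion for $\rho<1$ allows $j=o(N^{1/4})$, and that a spectral treatment of certain shorter time ranges would need $\nu_j$ with $j$ and $N$ both large. To our knowledge these are the sharpest earlier results on the $\nu_j$. Among general results, the theorem of Kuijlaars and Van Assche \cite{KVA} gives the limiting distribution of the spectrum, which fixes the index of an eigenvalue up to $o(N)$. The discrete WKB theory of \cite{GBV} treats simple turning points. In the present problem turning points merge with each other and with a pole.

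In this paper we construct an explicit increasing function $\Theta$ and prove that
\[
\Theta(\nu_j)=j+\tfrac12+O(N^{-1/4}),
\]
uniformly for $0\le j\le N-1$ and $0<\rho\le\rho_*$, where $\rho_*$ is any fixed number. Near the ends of the spectrum we give the corrections to all orders. We deduce the eigenvalue expansions of \cite{ZK} with error bounds for growing $j$, and prove the suggestion in \cite[Section 4.3]{ZK} that the expansion for $\rho\approx1$ contains only powers of $N^{-1/3}$. We also obtain explicit formulas for the largest eigenvalues and for the interior of the spectrum. We do not treat the eigenvector expansions of \cite{ZK}.

Our approach is to turn the matrix problem exactly into a differential equation with one potential well, and to count the zeros of its solution in the complex plane. Generating functions were used in a similar way for a solvable PS model in \cite{BALK}. The asymptotic tools are classical: Langer's modification \cite{LAN}, Dunham's contour integrals \cite{DUN}, comparison equations \cite{BM}, progressive paths \cite{OLV}, the Green transform \cite{HIL} and Stieltjes' relations between zeros \cite{SZE}. The work lies in making them uniform in $j$ and $\rho$.

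Section 2 states the problem and defines $\Theta$. The results are summarized in section 3 and proved in section 4. Section 5 contains a short numerical check.

\section{Statement of the problem}

Let $p_n(t)$ be the sojourn time density of a customer who finds $n$ others in the system. It is a linear combination of the functions $e^{-\nu_jt}\phi_j(n)$, where \cite{ZK}
\begin{equation}\label{rec}
-\nu_j\phi_j(n)=\rho\Big(1-\frac{n+1}N\Big)\big[\phi_j(n+1)-\phi_j(n)\big]+\frac n{n+1}\phi_j(n-1)-\phi_j(n),\quad 0\le n\le N-1.
\end{equation}
A positive diagonal similarity shows that the $\nu_j$ are the eigenvalues of a symmetric tridiagonal matrix, with diagonal entries at least $1$ and off-diagonal entries in $[-\sqrt\rho,0)$. Hence they are simple and continuous in $\rho$, they satisfy $\nu_j\ge1-2\sqrt\rho$, and $\phi_j$ has exactly $j$ sign changes \cite{GK}. We normalize by $\phi_j(0)=1$.

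Write a real number $\nu$ in the form
\begin{equation}\label{param}
\tilde\nu:=\nu+\frac\rho N=1+\rho-\frac{r\kappa}N,\qquad r=\sigma\sqrt\rho,\quad\sigma=\pm1,\quad\kappa\ge0,
\end{equation}
where either sign is allowed if $\kappa=0$. Put $y=N+rx$, $I=\{x>0:y>0\}$ and
\begin{equation}\label{q}
q(x)=\frac{(x+\kappa)^2}{4y^2}-\frac Ny+\frac\kappa{2xy}.
\end{equation}
Let $J$ be the set of $\nu$ for which $q\le0$ somewhere in $I$. It is an interval, since it contains the point $\kappa=0$ and $q$ increases with $\kappa$. For $\nu\in J$ the cubic $R=4xy^2q$ factors as
\begin{equation}\label{R}
R(x)=x^3+(2\kappa-4rN)x^2+(\kappa^2-4N^2+2r\kappa)x+2N\kappa=(x+x_0)(x-x_1)(x-x_2),
\end{equation}
with $x_0>0$, $0\le x_1\le x_2$ and $x_2\in I$. For $\kappa>0$ this holds because $R$ is positive at both ends of $I$. For $\kappa=0$ it is explicit, with $x_1=0$.

We define the well integral, the barrier integral and the Coulomb phase by
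\begin{equation}\label{Seta}
S=\int_{x_1}^{x_2}\sqrt{-q}\,dx,\qquad \eta=\frac1\pi\int_0^{x_1}\sqrt q\,dx,\qquad
\delta(\eta)=\arg\Gamma(\tfrac12+i\eta)-\eta\log\eta+\eta .
\end{equation}
Here $\arg\Gamma$ is the continuous branch, and $\delta(0)=0$. By Stirling's formula $\delta\sim1/(24\eta)$ and $\delta'\sim-1/(24\eta^2)$ as $\eta\to\infty$. For bounded $\eta$ we have $\delta'=\log(1/\eta)+O(1)$. Finally let
\begin{equation}\label{Theta}
\Theta(\nu)=\begin{cases}\big(S+\delta(\eta)\big)/\pi,&\sigma=1,\\ N-\big(S+\delta(\eta)\big)/\pi,&\sigma=-1.\end{cases}
\end{equation}
We shall see that the two expressions agree at $\kappa=0$. For $\nu=\nu_j$ we count from the corresponding end of the spectrum, setting
\[
m=j\quad(\sigma=1),\qquad m=N-1-j\quad(\sigma=-1).
\]

Throughout, $\rho_*\ge1$ is fixed, $0<\rho\le\rho_*$, and $N\ge N_0(\rho_*)$. The positive constants $c,C$, and those implied by $O$, $\lesssim$ and $\asymp$, depend only on $\rho_*$ and on quantities declared to be fixed.

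\section{Summary of results}

\subsection{The whole spectrum}

\begin{theorem}\label{T1}
Let $0<\rho\le\rho_*$ and $N\ge N_0(\rho_*)$. The function $\Theta$ is continuous and strictly increasing on $J$. For every $0\le j\le N-1$ we have $\nu_j\in J$ and
\begin{equation}\label{main}
\Big|\Theta(\nu_j)-j-\frac12\Big|\le C\min\Big\{N^{-1/4},\ \frac{\log N}{Nd^{3/2}}\Big\},\qquad d=\Big|\frac{\kappa(\nu_j)}N-2\Big|.
\end{equation}
The exponent $1/4$ cannot be increased: for fixed $\rho$,
\begin{equation}\label{sharp}
\Theta(\nu_{N-1})-N+\tfrac12\sim\tfrac1{64}(1+\sqrt\rho)^{1/4}N^{-1/4}.
\end{equation}
\end{theorem}

Note that $\sqrt\rho\,d$ is the distance from $\tilde\nu_j$ to the nearer of the transition points $(1\pm\sqrt\rho)^2$. No distinction between $\rho<1$, $\rho>1$ and $\rho\approx1$ is needed.

To state the higher corrections let
\begin{equation}\label{p}
p(x)=\frac{\sqrt{x+x_0}\,\sqrt{x_1-x}\,\sqrt{x_2-x}}{2y\sqrt x},
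\end{equation}
with principal roots off the real axis. Then $p^2=q$, and $p$ extends analytically across $I\setminus[x_1,x_2]$. Define the formal series $\mathsf p=\sum_k\epsilon^kp^{(k)}$, with $p^{(0)}=p$, by
\begin{equation}\label{wkb}
\mathsf p^2=q-\epsilon\Big[\frac{N^2}{4x^2y^2}+\mathsf p^{1/2}\big(\mathsf p^{-1/2}\big)''\Big].
\end{equation}
Each $p^{(k)}/p$ is a real rational function. For $x_1>0$ put $S_k=\frac1{2i}\oint p^{(k)}dx$, taken over a narrow counterclockwise loop around $[x_1,x_2]$. Then $S_0=S$.

\begin{theorem}\label{T2}
Fix $K\ge0$. There is a constant $C_K$ such that, under the assumptions of Theorem \ref{T1}, every eigenvalue with $\eta\ge C_K$ satisfies
\begin{equation}\label{all}
\big|S_0+\dots+S_K-\pi(m+\tfrac12)\big|\le C_K\,\eta^{-2K-1}.
\end{equation}
Moreover $\eta\to\infty$ whenever $N\to\infty$ and $m=o(N)$.
\end{theorem}

\subsection{The ends of the spectrum}

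We introduce a small parameter $h$ and a scaled eigenvalue $M$ in three cases.
\begin{itemize}
\item[(a)] $\rho$ is fixed, and either $\sigma=1$ and $\rho<1$, or $\sigma=-1$ and $\rho$ is arbitrary. Here $h=N^{-1/4}$ and $\nu=(1-r)^2+rh^2M$.
\item[(b)] $\rho>1$ is fixed and $\sigma=1$. Here $h=N^{-1}$ and $\nu=M$.
\item[(c)] $\rho=1+\gamma N^{-1/3}$ with $\gamma$ fixed, and $\sigma=1$. Here $h=N^{-1/3}$ and $\nu=h^2M$.
\end{itemize}

\begin{theorem}\label{T3}
Let $j=m$ if $\sigma=1$ and $j=N-1-m$ if $\sigma=-1$. In each case there are polynomials $P_i$, of degree at most $i$, such that for every fixed $l$ the value of $M$ at $\nu_j$ satisfies
\begin{equation}\label{series}
M=\sum_{i=0}^{l-1}P_i(m)h^i+O\big((m+1)^lh^l\big)\qquad\text{as }(m+1)h\to0.
\end{equation}
In case (a), with $b=1-r$,
\begin{equation}\label{ea}
\nu_j=b^2+\frac{2rb^{1/2}}{N^{1/2}}+\frac{(2m+1)rb^{3/4}}{N^{3/4}}+\frac rN\Big[\frac{4-16b-3b^2}{16b}-\frac38b\,m(m+1)\Big]+O\Big(\frac{(m+1)^3}{N^{5/4}}\Big).
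\end{equation}
In case (b),
\begin{equation}\label{eb}
\nu_j=\frac\rho N\Big(j+\frac1{\rho-1}\Big)+O\Big(\frac{(j+1)^2}{N^2}\Big).
\end{equation}
In case (c), with $A$ the positive root of $A-2A^{-2}=\gamma$,
\begin{equation}\label{ec}
\nu_j=\frac{A^{-1}+A^{-4}}{N^{2/3}}+\frac1N\Big[\frac12-\frac3{A^3}+\frac1{A^6}+\Big(j+\frac12\Big)\sqrt{1+\frac4{A^3}}\,\Big]+O\Big(\frac{(j+1)^2}{N^{4/3}}\Big).
\end{equation}
\end{theorem}

For $\sigma=1$ the displayed coefficients are those found formally in \cite{ZK}. The largest eigenvalues are given by (\ref{ea}) with $r=-\sqrt\rho$. In case (c), (\ref{series}) shows that only powers of $N^{-1/3}$ occur.

\subsection{The interior of the spectrum}

Let $\mathcal A(\nu)$ be the area common to two discs of radii $\sqrt\rho$ and $\sqrt\nu$ whose centers are one unit apart.

\begin{theorem}\label{T4}
Fix $0<\varepsilon<1$.

(i) If $0<\rho\le\rho_*$ and $\tilde\nu_j=1+\rho-2\sqrt\rho\cos\theta$ with $\varepsilon\le\theta\le\pi-\varepsilon$, then
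\begin{equation}\label{bulk}
\pi\Big(j+\frac12\Big)=\frac N\rho\mathcal A(\tilde\nu_j)-\frac{\cot\theta}2\log\frac{8N\sin^3\theta}{\sqrt{\tilde\nu_j}}+\arg\Gamma\Big(\frac{1+i\cot\theta}2\Big)+O\Big(\frac{\log N}N\Big).
\end{equation}

(ii) If $\rho>1$ is fixed and $0\le j\le(1-\varepsilon)(1-\rho^{-1/2})^2N$, then
\begin{equation}\label{ladder}
\nu_j=\frac\rho N\Big[j-\frac12+\frac{w}{2\sqrt{w^2-4\rho}}\Big]+O(N^{-2}),\qquad w=1+\rho-\frac{\rho j}N.
\end{equation}
\end{theorem}

The Gamma function in (\ref{bulk}) is the one attached to the Pollaczek polynomials, which arise in the infinite population model \cite{GB}.

\section{Derivations}

Theorems \ref{T1} and \ref{T2} are proved in subsections 4.1--4.5, except for (\ref{sharp}). That formula and Theorem \ref{T3} are proved in subsection 4.6, and Theorem \ref{T4} in subsection 4.7.

\subsection{An exact differential equation}

Let $\nu=\nu_j$ and
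\[
G(x)=\sum_{n=0}^{N-1}g_nx^n,\qquad g_n=\binom{N-1}n\Big(\frac rN\Big)^n\phi_j(n).
\]
By (\ref{param}), equation (\ref{rec}) becomes $N(n+1)^2g_{n+1}+(n+1)(rn-\kappa)g_n+(N-n)g_{n-1}=0$. This also holds for $n\ge N$ if the remaining $g_n$ are set to zero. Thus $G$ satisfies the confluent Heun equation
\begin{equation}\label{heun}
(xyG')'-x(x+\kappa)G'+\big[(N-1)x-\kappa\big]G=0.
\end{equation}
Put $\ell=(N-r\kappa)/\rho=N(\tilde\nu-\rho)/\rho$ and $v=e^{-x/(2r)}(y/N)^{\ell/2}G$. The factor multiplying $G$ has logarithmic derivative $-(x+\kappa)/(2y)$. Substitution gives
\begin{equation}\label{ode}
(xyv')'=xyq\,v,\qquad\text{or}\qquad u''=Qu\quad\text{with}\quad u=\sqrt{xy}\,v,\quad Q=q-\frac{N^2}{4x^2y^2}.
\end{equation}

\begin{lemma}\label{L1}
We have $\nu_j\in J$. Also $vv'>0$ on $(0,x_1]$ and $vv'<0$ on $I\cap[x_2,\infty)$. If $\rho=1/9$, all zeros of $G$ are real, and exactly $m$ of them lie in $I$.
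\end{lemma}

\begin{proof}
The function $xyvv'$ tends to zero at both ends of $I$, since $v$ decays exponentially if $r>0$, while $\ell>0$ if $r<0$. Its derivative is $xy(v'^2+qv^2)$. The first two assertions follow.

If $\rho=1/9$ then $\nu_j\ge1/3>\rho$, so $\ell>0$. The exponents of (\ref{heun}) at $y=0$ are $0$ and $-\ell$, so $G\ne0$ there. Also $G(0)=1$. Hence every zero $\zeta$ of $G$ is simple, and (\ref{heun}) gives
\[
\sum_{\zeta'\ne\zeta}\frac2{\zeta-\zeta'}+\frac1\zeta+\frac{\ell+1}{\zeta+N/r}=\frac1r ,
\]
where the sum is over the other zeros. At a non-real zero of largest imaginary part, the left side would have negative imaginary part. So all zeros are real. If $r<0$ and the largest zero exceeded $N/|r|$, the left side would be positive there. So all positive zeros lie in $I$.

Descartes' rule is exact for polynomials with only real zeros. The number of positive zeros is therefore the number of sign changes of $\sigma^n\phi_j(n)$, which is $m$.
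\end{proof}

\subsection{The turning points}

Here $\nu$ is any point of $J$. Let $L_0\le L\le L_1$ be the numbers $x_0,x_1,x_2$ in increasing order, and put
\[
\Lambda(t)=\frac{\sqrt{t(t+x_0)(t+x_1)x_2}}N,\qquad \mathcal E=\frac1{\Lambda(L)}\log\Big(2+\frac L{1+x_1}\Big).
\]
Note that $\Lambda(t)/\sqrt t$ is increasing.

\begin{lemma}\label{L2}
(i) $\kappa,x_0,x_2\lesssim N$. If $r>0$ then $x_0\le N/r$. There is a constant $\vartheta\in(0,1]$ such that $y\asymp N$ on $[0,(1+2\vartheta)x_2]$.

(ii) $\eta\asymp\Lambda(x_1)$. If $\eta=O(1)$, then $x_0\asymp x_2\asymp N$ and $x_1\asymp\eta$.

(iii) $\Lambda(L)\gtrsim N^{1/4}$, and $\mathcal E$ is bounded by the right side of (\ref{main}).
\end{lemma}

\begin{proof}
(i) At a point of $I$ where $q\le0$ we have $x+\kappa\le2\sqrt{Ny}\le2N+|r|N+x$. So $\kappa\lesssim N$, and the roots of (\ref{R}) are $O(N)$. At $y=0$ we have $R=x(x+\kappa)^2$. For $r>0$ this gives $R(-N/r)\le0$, so $x_0\le N/r$. For $r<0$ and $a=N/|r|$ it gives $(a+x_0)(a-x_1)(a-x_2)\ge a^3$. Since $x_0\lesssim a$, we get $1-x_2/a\ge c$.

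(ii) By (i) and (\ref{p}), $\eta\asymp x_1\sqrt{(x_0+x_1)x_2}/N\asymp\Lambda(x_1)$. From (\ref{R}),
\begin{equation}\label{vieta}
x_0x_1x_2=2N\kappa,\qquad x_0x_1+x_0x_2-x_1x_2=4N^2-\kappa^2-2r\kappa .
\end{equation}
If $\kappa\le N$, the second identity gives $x_0\asymp x_2\asymp N$, and the first gives $x_1=O(1)$. If $\kappa>N$, the first gives $\eta\gtrsim\sqrt{x_1}$. Bounded $\eta$ then forces $x_1=O(1)$ and $x_0x_2\gtrsim N^2$. In either case the claim follows.

(iii) Checking the three possible positions of $x_0$ gives $\Lambda(L)^2\asymp L^3L_1/N^2$. If $\kappa\le N$ then $\Lambda(L)\asymp N$ and $d\asymp1$, and we are done. If $\kappa>N$ then $L_0LL_1\asymp N^2$, so $L\gtrsim N^{1/2}$ and
\[
\Lambda(L)\asymp L/\sqrt{L_0}\gtrsim N^{1/4}(L/L_0)^{1/2}.
\]
As $x_1\ge L_0$, this gives $\mathcal E\lesssim N^{-1/4}$. The second bound in (\ref{main}) matters only when $d\ge N^{-1/2}$. Then (\ref{vieta}) gives $LL_1\gtrsim N^2d$, so $\Lambda(L)^2\gtrsim(LL_1)^3/N^4\gtrsim N^2d^3$.
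\end{proof}

We shall also use the quadratic
\begin{equation}\label{Delta}
\Delta=(x+\kappa)^2-4Ny=(x+\kappa-2rN)^2-4N^2\tilde\nu,\qquad q=\frac\Delta{4y^2}+\frac\kappa{2xy}.
\end{equation}
Denote its zeros by $x_-\le x_+$, and suppose that $\kappa<2N$, so that $x_-<0<x_+$. Under $y=Nt^2$,
\[
\frac{\sqrt{-\Delta}}{2y}\,|dx|=\frac N\rho\cdot2\sqrt{\rho-\Big(\frac{t^2+\rho-\tilde\nu}{2t}\Big)^2}\ |dt|.
\]
The factor after $N/\rho$ is the length of the common chord of two discs of radii $\sqrt\rho$ and $\sqrt{\tilde\nu}$ with centers $t$ apart. This length is the rate at which their common area decreases with $t$. Since $\tilde\nu>\rho$ when $\sigma=-1$, we obtain
\begin{equation}\label{lens}
S^\circ:=\int_0^{x_+}\frac{\sqrt{-\Delta}}{2y}\,dx=\begin{cases}N\mathcal A(\tilde\nu)/\rho,&\sigma=1,\\ \pi N-N\mathcal A(\tilde\nu)/\rho,&\sigma=-1.\end{cases}
\end{equation}

\begin{lemma}\label{L3}
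$\Theta$ is jointly continuous in $(\nu,\rho)$ and strictly increasing in $\nu\in J$.
\end{lemma}

\begin{proof}
For each $\sigma$ the roots of $R$, and hence $S$ and $\eta$, are continuous. At $\kappa=0$ we have $\eta=0$ and $S=S^\circ$, so the two expressions in (\ref{Theta}) agree by (\ref{lens}).

It remains to show that $\partial_\kappa(S+\delta(\eta))<0$ when $0<x_1<x_2$. Differentiation gives
\[
-\partial_\kappa S=\int_{x_1}^{x_2}D\,dx,\qquad \partial_\kappa\eta=\frac1\pi\int_0^{x_1}D\,dx,\qquad D=\frac{1+x(x+\kappa)/y}{2\sqrt{x|R|}}>0 .
\]
The claim is clear if $\delta'(\eta)\le0$. Otherwise $\eta=O(1)$, and Lemma \ref{L2}(ii) applies. For $x\le x_1+1$ we then have $D=(1+O(x))/\big(2\sqrt{x_0x_2}\sqrt{x|x-x_1|}\big)$. Hence both $\delta'(\eta)\partial_\kappa\eta$ and $\int_{x_1}^{x_1+1}D\,dx$ equal
\[
\frac{\log(1/x_1)}{2\sqrt{x_0x_2}}+O(N^{-1}).
\]
Since $\int_{x_2/2}^{x_2}D\,dx\ge c$, the claim follows for large $N$.
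\end{proof}

\subsection{The phase around the well}

Again let $\nu=\nu_j$. Choose $x_L=0$ or $x_L=x_1/2$, and put
\[
x_*=\tfrac12(x_1+x_2)+\tfrac i4\vartheta x_2,\qquad x_R=(1+\vartheta)x_2 .
\]
Let $\mathcal C$ be the polygonal path $x_L\to x_*\to x_R$. Its base angles $\varphi$ at $x_L$ and $\varphi'$ at $x_R$ are bounded below, and $\varphi+\varphi'<\pi/4$.

Every point $x\neq0$ of $\mathcal C$ is at distance $\gtrsim|x|$ from $-x_0,0,x_1,x_2$ and $-N/r$. The same is true on the real segments $[x_1/4,x_1/2]$ and $[x_R,(1+2\vartheta)x_2]$. Hence
\begin{equation}\label{size}
|p|\asymp\Lambda(|x|)/|x|\quad\text{on a disc of radius }c|x|\text{ about each such point }x.
\end{equation}

\begin{lemma}\label{L4}
If both sides of $\mathcal C$ are oriented towards $x_*$, then $\Re(p\,dx)\ge c|p\,dx|$ on them.
\end{lemma}

\begin{proof}
In the upper half-plane $\arg p=\beta-\pi-\chi$, where
\[
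\beta=\tfrac12\big[\arg(x-x_1)+\arg(x-x_2)\big],\qquad\chi=\tfrac12\big[\arg x-\arg(x+x_0)\big]+\arg y .
\]
The zero of $y$ lies at distance $\gtrsim x_2$ outside $[0,x_R]$. So $-\varphi'+c\le\arg y\le\varphi-c$ on $\mathcal C$. Also $0\le\arg(x+x_0)\le\arg x\le\varphi$, and $\arg y\le\arg(x+x_0)$ by Lemma \ref{L2}(i). Thus $\arg y\le\chi\le\frac12(\arg x+\arg y)$, and so $-\varphi'+c\le\chi\le\varphi-c$ with a smaller $c$.

On the left side $\pi/2\le\beta\le\pi$, so $\arg(p\,dx)=\beta-\pi+\varphi-\chi$ lies in $[-\pi/2+c,\varphi+\varphi']$. On the right side $0\le\beta\le\pi/2$, so $\arg(p\,dx)=\beta-\varphi'-\chi$ lies in $[-\varphi-\varphi',\pi/2-c]$.
\end{proof}

Fix $K$, and put
\[
\tilde p=p^{(0)}+\dots+p^{(K)},\qquad \psi=\tilde p^{-2}\big[Q-\tilde p^2-\tilde p^{1/2}(\tilde p^{-1/2})''\big].
\]
By (\ref{wkb}), (\ref{size}), Cauchy's estimates and induction, $p^{(k)}/p=O(\Lambda^{-2k})$ on slightly smaller discs. Insert $\sum_{k\le K}\epsilon^kp^{(k)}$ into (\ref{wkb}). The resulting defect, divided by $q$, is analytic and bounded for $|\epsilon|\le c\Lambda^2$, and it vanishes to order $K+1$ at $\epsilon=0$. Hence $\psi=O(\Lambda^{-2K-2})$ wherever $\Lambda=\Lambda(|x|)$ is large.

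Define
\begin{equation}\label{H}
H=\log v+\tfrac12\log(xy\tilde p/N)-\int_{x_L}^x\tilde p\,dx,\qquad z=H'/\tilde p .
\end{equation}
We use $x_L=0$ only with $K=0$. Equation (\ref{ode}) is equivalent to
\begin{equation}\label{ric}
z'=\tilde p\,(\psi-2z-z^2).
\end{equation}

\begin{lemma}\label{L5}
Let $x'$ be $x_R$ or a point of the left side of $\mathcal C$, with $\Lambda'=\Lambda(|x'|)$ sufficiently large. If $z(x')=O(\Lambda'^{-2K-2})$, then $v\ne0$ on the segment $[x',x_*]$, and $H$ varies along it by $O(\Lambda'^{-2K-1})$. The hypothesis on $z$ holds for $x'=x_R$, and for $x'=x_L=x_1/2$.
\end{lemma}

\begin{proof}
Let $ds=|\tilde p\,dx|$. Lemma \ref{L4} holds for $\tilde p$ with some constant $c_0$. As long as $|z|\le c_0$, (\ref{ric}) gives $d|z|/ds\le-c_0|z|+|\psi|$. So $|z|$ stays below $c_0$, and $v$ cannot vanish. Integrating,
\[
c_0\int|z|\,ds\le|z(x')|+C\int\Lambda(|x|)^{-2K-1}\frac{|dx|}{|x|}=O(\Lambda'^{-2K-1}).
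\]
Here we used that $\Lambda(t)/\sqrt t$ increases, and that $|x|\asymp x_2$ on the right side. The variation of $H$ is at most $\int|z|\,ds$.

For the last assertion, move along the real axis from $(1+2\vartheta)x_2$ to $x_R$, or from $x_1/4$ to $x_1/2$. On these segments $\tilde p\,dx>0$, and the $s$-length is $\asymp\Lambda'$. By Lemma \ref{L1}, $v'/v$ has the sign of $\tilde p$. So $Z=1+z$ is finite and $Z\ge-C/\Lambda'\ge-\frac12$. It satisfies $dZ/ds=1+\psi-Z^2$. Compare it with the $\tanh$ and $\coth$ solutions obtained by replacing $\psi$ with $\pm\sup|\psi|$. This gives $z(x')=O(\sup|\psi|+e^{-c\Lambda'})$.
\end{proof}

Suppose that $v\ne0$ on $\mathcal C$. Let $m^*$ be the number of zeros of $G$ enclosed by $\mathcal C$ and its mirror image in the real axis. Along $\mathcal C$, $\arg v$ changes by $-\pi m^*$. On the branch used in Lemma \ref{L4} we have $\arg(xy\tilde p)=-\pi$ at $x_R$. By symmetry, $\Im\int_{\mathcal C}p^{(k)}dx=-S_k$. Hence
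\begin{equation}\label{count}
\Im H(x_R)=S_0+\dots+S_K-\pi(m^*+\tfrac12).
\end{equation}
If $\eta$ is large we take $x_L=x_1/2$, where $H$ is real. Lemmas \ref{L2}(ii) and \ref{L5} then give
\begin{equation}\label{barrier}
S_0+\dots+S_K=\pi(m^*+\tfrac12)+O(\eta^{-2K-1}).
\end{equation}

\subsection{The Coulomb phase}

When $\eta$ is bounded, the turning point $x_1$ cannot be separated from the pole at $x=0$. The next lemma covers all values of $\eta$.

\begin{lemma}\label{L6}
For every eigenvalue, with a suitable choice of $x_L$, we have $v\neq0$ on $\mathcal C$ and
\[
S+\delta(\eta)=\pi(m^*+\tfrac12)+O(\mathcal E).
\]
\end{lemma}

\begin{proof}
If $x_0\le x_1$ then $L=x_1$ and $\eta\asymp\Lambda(L)$ is large. In this case (\ref{barrier}) with $K=0$ suffices.

Now let $x_1<x_0$, so that $L=\min(x_0,x_2)$. Take $x_L=0$ and $K=0$. Write
\[
q=\frac{x_1-x}xF(x),\qquad g(x)=\frac yN,\qquad\omega=\sqrt{F(0)},\qquad\lambda(t)=\omega\sqrt{t(t+x_1)} .
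\]
Then $\omega\lesssim1$ and $\lambda(L)\asymp\omega L\asymp\Lambda(L)$. For $|x|\le cL$, both $F/\omega^2$ and $g$ are $1+O(|x|/L)$.

For complex $\tau$, replace $F(x)$ and $g(x)$ by $F(\tau x)$ and $g(\tau x)$. Let $v(x,\tau)$ be the analytic solution of
\[
(xgv')'=(x_1-x)Fg\,v,\qquad v(0,\tau)=1 .
\]
It is analytic in $(x,\tau)$ for $|\tau x|\le2c_1L$, where $c_1$ is a small constant. Define $H(x,\tau)$ by (\ref{H}) with the same replacement, and put $B=x\,\partial_xH$. Our problem is $\tau=1$, and $\tau=0$ is the Coulomb equation.

\emph{Step 1: a bound on $B$.} We claim that
\begin{equation}\label{B}
|B(x,\tau)|\le\frac C{1+\lambda(|x|)}\qquad\text{for }\arg x=\varphi,\quad|\tau x|\le c_1L .
\end{equation}
On a ray $x=te^{i\alpha}$ with $\varphi/2\le\alpha\le\pi/2$, and for $|\tau x|\le 2c_1L$,
\[
\frac d{dt}\big(\bar v\,xgv'\big)=tg|v'|^2+e^{i\alpha}(x_1-x)Fg|v|^2 .
\]
If $c_1$ is small, both terms lie in the sector $2\alpha-\pi-\varphi/10\le\arg\le\alpha+\varphi/10$. This sector has opening at most $\pi-\varphi/4$ and omits the negative axis. Integrating from $0$ shows that $v\ne0$, and that $w=xgv'/v$ is a nonzero element of the sector. The function $P=xgp=g\sqrt{x(x_1-x)F}$ lies in the same sector. Therefore
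\[
|w+P|\gtrsim|w|+|P|,\qquad |P|\asymp\lambda(|x|),\qquad xP'=O(|P|).
\]
Since $\Im\log w$ is bounded, the Borel--Carath\'eodory inequality gives $xw'=O(|w|)$ on discs of radius $c|x|$ about the points in (\ref{B}). The Riccati equation $xgw'=P^2-w^2$ now yields $w-P=O(1)$ on these discs. By Cauchy's estimate, $xw'=xP'+O(1)$ at their centers. Finally
\[
B=\frac{w-P}g+\frac{xP'}{2P}=-\frac{xw'}{w+P}+\frac{xP'}{2P}.
\]
This is always $O(1)$, and it is $O(1/|P|)$ when $|P|$ is large. So (\ref{B}) holds.

\emph{Step 2: comparison with $\tau=0$.} Schwarz's lemma in $\tau$ and (\ref{B}) give
\[
|B(x,1)-B(x,0)|\le\frac{C|x|}{L(1+\lambda(|x|))},\qquad\arg x=\varphi,\quad|x|\le c_1L .
\]
Also $H(x,1)-H(x,0)\to0$ as $x\to0$. At the point $x'=c_1Le^{i\varphi}$ of $\mathcal C$ we therefore have
\[
|H(x',1)-H(\infty e^{i\varphi},0)|\lesssim\frac1L\int_0^L\frac{dt}{1+\lambda(t)}+\int_{c_1L}^\infty\frac{dt}{t\lambda(t)}\lesssim\mathcal E .
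\]
For the first integral we used $1+\lambda(t)\gtrsim\omega\big(1+\sqrt{t(t+x_1)}\big)$. Moreover $z(x')=B/(xp)=O(\Lambda(L)^{-2})$. So Lemma \ref{L5} applies on the rest of $\mathcal C$, and
\begin{equation}\label{HR}
H(x_R)=H(\infty e^{i\varphi},0)+O(\mathcal E).
\end{equation}

\emph{Step 3: the limit for $\tau=0$.} With $\eta_0=\omega x_1/2$ we have $v(x,0)=e^{i\omega x}\,{}_1F_1(\frac12+i\eta_0;1;-2i\omega x)$. We use the standard formula ${}_1F_1(a;1;\zeta)\sim e^\zeta\zeta^{a-1}/\Gamma(a)$. It holds as $\zeta\to\infty$ in $|\arg\zeta|\le\pi/2-c$, locally uniformly on $\Re a=\frac12$ \cite[\S13.7]{DLMF}. It gives
\[
\log v=-i\omega x+(-\tfrac12+i\eta_0)\log(-2i\omega x)-\log\Gamma(\tfrac12+i\eta_0)+o(1),
\]
up to a multiple of $2\pi i$. By Step 1, $v$ has no zeros in $\varphi/2\le\arg x\le\pi/2$. So this multiple depends continuously on $\arg x$ and $\eta_0\ge0$, and is constant. It is zero, since for $\eta_0=0$ the solution $J_0(\omega x)$ is positive on the imaginary axis.

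Elementary integration gives, for $x\to\infty$ in the closed upper half-plane,
\begin{equation}\label{coul}
\int_0^x\omega\sqrt{\frac{x_1-\xi}\xi}\,d\xi=\pi\eta_0-i\big[\omega x-\eta_0\log(2\omega x)+\eta_0\log\eta_0-\eta_0\big]+O\Big(\frac{\eta_0^2}{\omega|x|}\Big).
\end{equation}
Since $P\sim-i\omega x$, substitution in (\ref{H}) yields $\Im H(\infty e^{i\varphi},0)=-\delta(\eta_0)$.

It remains to replace $\eta_0$ by $\eta$. Both vanish if $x_1=0$. Otherwise $\eta\asymp\eta_0$ and $\eta/\eta_0=1+O(x_1/L)$. As $|\delta'(t)|\le Ct^{-2}$ for all $t>0$, we get
\[
|\delta(\eta)-\delta(\eta_0)|\lesssim\frac{x_1}{L\eta_0}=\frac2{\omega L}\lesssim\mathcal E .
\]
The lemma follows from (\ref{count}) and (\ref{HR}).
\end{proof}

\subsection{The eigenvalue index}

The integer $m^*$ might count non-real zeros of $G$. We rule this out by varying $\rho$. By Lemma \ref{L6},
\[
\Theta(\nu_j)-j-\tfrac12=\sigma(m^*-m)+O(\mathcal E).
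\]
Fix $N\ge N_0$ and $j$. By Lemma \ref{L3} the left side is continuous in $\rho\in(0,\rho_*]$. By Lemma \ref{L2}(iii) it always lies within $1/4$ of the integer $\sigma(m^*-m)$. This integer is therefore independent of $\rho$. At $\rho=1/9$ it is zero by Lemma \ref{L1}. So $m^*=m$ for every $\rho$, and (\ref{main}) follows from Lemma \ref{L2}(iii).

For large $\eta$ we have $\delta(\eta)=O(1/\eta)$, and integration along $\mathcal C$ gives $S_k=O(\eta^{1-2k})$ for $k\ge1$. Comparing (\ref{barrier}) with (\ref{main}) shows that the integer in (\ref{barrier}) is also $m$. This proves (\ref{all}). If $\eta$ stays bounded, Lemma \ref{L2}(ii) gives $S\asymp N$, and hence $m\asymp N$. This completes the proof of Theorem \ref{T2}.

\subsection{The ends of the spectrum}

In each case we shall find a linear scaling $x\mapsto X$ with
\[
q\,dx^2=h^{-2}W(X,M,h)\,dX^2,
\]
where $W$ is analytic near a point $(X_0,M_0,0)$ with $X_0>0$, and at that point
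\[
W=W_X=0,\qquad W_{XX}>0,\qquad W_M<0 .
\]
The form $N^2dx^2/(4x^2y^2)$ will be analytic there too. We first draw the conclusions from these properties.

Integrating over a fixed small circle about $X_0$ gives $S_k=\pi h^{2k-1}s_k(M,h)$, with $s_k$ analytic near $(M_0,0)$. To first order, $s_0=-[W_M(M-M_0)+W_hh]/\sqrt{2W_{XX}}$.

Fix a small $\varepsilon>0$ and let $h\to0$. At $M=M_0-\varepsilon$ the cubic $R$ has non-real roots, so $\nu\notin J$. At $M=M_0+\varepsilon$ we have $\nu\in J$ and $S\gtrsim1/h$. Also $\kappa$ decreases as $M$ increases. So by (\ref{main}) and Lemma \ref{L3}, the eigenvalue in Theorem \ref{T3} has $M\to M_0$ as $(m+1)h\to0$.

A fixed interval to the left of $X_0$ contributes $\gtrsim1/h$ to $\eta$. Theorem \ref{T2} therefore gives
\[
\sum_{k=0}^Kh^{2k}s_k(M,h)=(m+\tfrac12)h+O(h^{2K+2}).
\]
By the implicit function theorem, $M$ equals an analytic function of $\big((m+\frac12)h,h\big)$ up to $O(h^{2K+2})$. Taylor's formula with $2K+2\ge l$ proves (\ref{series}), with
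\begin{equation}\label{P1}
P_0=M_0,\qquad P_1(m)=-\frac{W_h+(m+\frac12)\sqrt{2W_{XX}}}{W_M}.
\end{equation}

\emph{Case (a).} Put $s=\kappa/(2N)=1-\frac12h^2M-\frac12rh^4$ and $t=1-rs$, and let
\[
x=\sqrt{N/t}\,X,\qquad \hbar=h\,t^{1/4}s^{-1/2},\qquad Y=1+\frac{rh^2X}{\sqrt t},\qquad E=\frac{1-s^2}{h^2s\sqrt t}-2 .
\]
The identity $(x+\kappa)^2=4y(Ns^2+stx)+(2t-1)^2x^2$ gives
\begin{equation}\label{Wa}
q\,dx^2=\frac1{\hbar^2Y}\Big[X+\frac1X-2-E+\hbar^2\frac{(2t-1)^2X^2}{4t^2Y}\Big]dX^2 .
\end{equation}
Here $E$ is analytic in $(M,h)$ and equals $M/\sqrt b-2$ at $h=0$. So the required properties hold with $X_0=1$ and $M_0=2\sqrt b$.

To identify $P_1$ and $P_2$ we may fix $m$, so that $E=O(\hbar)$. Substitute $\xi=X^{1/2}-X^{-1/2}$, for which $dX/d\xi=1+\xi+\frac38\xi^2+\cdots$. We find
\[
\frac{\hbar S_0}\pi=\frac E2+\frac{3E^2}{64}-\frac{(2b-1)^2}{8b^2}\hbar^2+O(\hbar^3).
\]
From (\ref{wkb}),
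\[
\frac{S_1}\pi=\mathop{\rm Res}_{X=1}\frac{\hbar\sqrt X}{2(X-1)}\Big[\frac3{4(X-1)^2}-\frac1{4X(X-1)}+\frac1{16X^2}\Big]+O(\hbar^2)=\frac{3\hbar}{64}+O(\hbar^2).
\]
Thus (\ref{all}) with $K=1$ yields
\[
E=(2m+1)\hbar+\Big[\frac{(2b-1)^2}{4b^2}-\frac38m(m+1)-\frac3{16}\Big]\hbar^2+O(\hbar^3).
\]
The definitions give $\hbar=b^{1/4}h+O(h^3)$ and $M=\sqrt b\,(2+E)-bh^2+O(h^3)$. This proves (\ref{ea}).

By (\ref{Wa}), $\pi\hbar\eta\to\int_0^1(1-X)X^{-1/2}dX=4/3$. Hence $\delta(\eta)/\pi\sim\hbar/32$, and
\[
\frac{S+\delta(\eta)}\pi-m-\frac12\sim-\frac{3\hbar}{64}+\frac\hbar{32}=-\frac\hbar{64}.
\]
Taking $\sigma=-1$ and $m=0$ proves (\ref{sharp}).

\emph{Case (b).} With $x=NX$ and $\tilde\nu=M+\rho h$, (\ref{Delta}) gives
\[
W=\frac{\big(X-(\rho-1+\tilde\nu)/r\big)^2-4\tilde\nu}{4(1+rX)^2}+\frac{h(1+\rho-\tilde\nu)}{2rX(1+rX)} .
\]
So $X_0=(\rho-1)/r$ and $M_0=0$. At this point
\[
W_{XX}=\frac1{2\rho^2},\qquad W_M=-\frac1{\rho^2},\qquad W_h=-\frac1\rho+\frac{\rho+1}{2\rho(\rho-1)}.
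\]
Now (\ref{P1}) gives (\ref{eb}).

\emph{Case (c).} With $rx=N^{2/3}X$, $\rho=1+\gamma h$ and $\tilde M=M+\rho h$,
\[
W=\frac{(X-\gamma-h\tilde M)^2-4\rho\tilde M+2\rho(1+\rho-h^2\tilde M)(1+hX)/X}{4\rho^2(1+hX)^2}.
\]
At $h=0$ this is $\frac14(X-\gamma)^2+X^{-1}-M$. So $X_0=A$ and $M_0=A^{-1}+A^{-4}$. At this point $2W_{XX}=1+4A^{-3}$, $W_M=-1$ and
\[
W_h=-\frac{(A+\gamma)M_0}2+\frac{3\gamma}{2A}=\frac12-\frac3{A^3}+\frac1{A^6}.
\]
Now (\ref{P1}) gives (\ref{ec}).

\subsection{The interior of the spectrum}

\emph{Part (i).} Here $\kappa=2N|\cos\theta|$ and $d\asymp1$. By (\ref{Delta}), $x_+|x_-|=4N^2\sin^2\theta$ and $x_+-x_-=4N\sqrt{\tilde\nu}$. Write
\[
ip=\Omega(x)\sqrt{1-\xi(x)/x},\qquad\Omega=\frac{\sqrt{-\Delta}}{2y},\qquad\xi=-\frac{2\kappa y}\Delta .
\]
At $x=0$ these functions take values $\Omega_0=\sin\theta$ and $\xi_0$, with $\eta_1:=\frac12\Omega_0\xi_0=\frac12|\cot\theta|$.

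The zeros of $x\Delta$ are $\asymp N$ apart, so those of $R=x\Delta+2\kappa y$ lie within $O(1)$ of them. It follows that $x_1=\xi(x_1)=\xi_0(1+O(1/N))$ and $\eta=\eta_1(1+O(1/N))$. Since $t\delta'(t)$ is bounded, $\delta(\eta)=\delta(\eta_1)+O(1/N)$.

Take $x_L=0$, so that $S=\Re\int_{\mathcal C}ip\,dx$. Let $T(t)=\sqrt{1-t}-1+t/2$. In a closed sector that omits the positive axis, $|T|+|tT'|\lesssim\min(|t|,|t|^2)$. For $|x|\le cN$, $\Omega$ and $\xi$ differ from $\Omega_0$ and $\xi_0$ by factors $1+O(|x|/N)$. On the rest of $\mathcal C$ they are bounded. Hence $\Omega T(\xi/x)-\Omega_0T(\xi_0/x)=O\big(N^{-1}(1+|x|)^{-1}\big)$ on $\mathcal C$, and
\[
S=\Re\int_{\mathcal C}\Big[\Omega_0\sqrt{1-\xi_0/x}+(\Omega-\Omega_0)-\frac{\Omega\xi-\Omega_0\xi_0}{2x}\Big]dx+O\Big(\frac{\log N}N\Big).
\]
Collapse $\mathcal C$ onto the real axis. By (\ref{coul}) the first term contributes
\[
\Omega_0x_R-\eta_1\log(2\Omega_0x_R)+\eta_1\log\eta_1-\eta_1+O(1/N).
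\]
The second contributes $S^\circ-\Omega_0x_R$. For the third we use $\Omega\xi=\kappa/\sqrt{-\Delta}$ and
\[
\int_a^{x_+}\frac{dx}{x\sqrt{-\Delta}}=\frac1{\sqrt{x_+|x_-|}}\log\frac{4x_+|x_-|}{a(x_+-x_-)}+o(1),\qquad a\downarrow0 .
\]
It contributes $-\eta_1\log\big(4N\sin^2\theta/(x_R\sqrt{\tilde\nu})\big)$. Adding the three terms,
\[
S+\delta(\eta)=S^\circ-\eta_1\log\frac{8N\sin^3\theta}{\sqrt{\tilde\nu}}+\arg\Gamma(\tfrac12+i\eta_1)+O\Big(\frac{\log N}N\Big).
\]
Since $\sigma\eta_1=\frac12\cot\theta$, (\ref{bulk}) follows from (\ref{main}) and (\ref{lens}).

\emph{Part (ii).} Let $\nu\in J$ with $\tilde\nu\le(1-\varepsilon/2)(\sqrt\rho-1)^2$. Then $\sigma=1$, and both zeros $x_\pm=(N/r)[(\sqrt\rho\pm\sqrt{\tilde\nu})^2-1]$ are positive and $\asymp N$. Take a loop around them in the right half-plane, at distance $\asymp N$ from them and from $0$. By Rouch\'e's theorem it encloses $x_1$ and $x_2$, so $\eta\asymp N$. On the loop, with $\sqrt\Delta\sim x$ at infinity,
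\[
p=-\frac{\sqrt\Delta}{2y}-\frac\kappa{2x\sqrt\Delta}+O(N^{-2}).
\]
The residues at $y=0$, $x=0$ and infinity give
\begin{equation}\label{res}
\frac S\pi=\frac{N\tilde\nu}\rho-\frac\kappa{2\sqrt{\kappa^2-4N^2}}+O(N^{-1}).
\end{equation}
The upper end of this range of $\nu$ lies in $J$ for large $N$. Applying (\ref{res}) there and using Theorem \ref{T1}, we see that all the eigenvalues in (ii) lie in the range. For them (\ref{all}) gives $S/\pi=j+\frac12+O(1/N)$. In particular $\tilde\nu_j=\rho j/N+O(1/N)$, so $r\kappa/N=w+O(1/N)$. Substituting this in (\ref{res}) proves (\ref{ladder}).

\section{Numerical studies}

The following check is only an illustration and is not used in the proofs. Table \ref{tab} takes the numerical eigenvalues for $N=10$ reported in \cite[Section 5]{ZK} and evaluates (\ref{Seta}) at them by low-order quadrature. In all three ranges of $\rho$, $\Theta(\nu_j)$ is within about $0.04$ of $j+\frac12$.

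\begin{table}[h]
\centering
\caption{The quantization rule for $N=10$.}\label{tab}
\vspace{2mm}
\begin{tabular}{|c||c|c|c||c|c|c|}\hline
$\rho$&$\nu_0$&$\eta$&$\Theta(\nu_0)$&$\nu_1$&$\eta$&$\Theta(\nu_1)$\\\hline
0.25&0.5041&0.55&0.51&0.6290&0.38&1.51\\\hline
1&0.2573&0.74&0.53&0.4642&0.52&1.53\\\hline
4&0.1312&1.55&0.53&0.5805&1.07&1.54\\\hline
\end{tabular}
\end{table}

For $\rho=4$ and $N=100$, (\ref{ladder}) gives $\nu_1\approx0.0538$. This agrees with the numerical value in \cite{ZK} to the digits shown, while the leading term (\ref{eb}) gives $0.0533$.

\end{document}
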